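# How Many Extra Leaves Replace a Compliance Model? Intention-to-Treat versus Instrumental Variable Treatment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Within a fixed decision class, the instrumental variable (IV) regime is at least as good as the intention-to-treat (ITT) regime. We ask how much larger the class must be for ITT analysis to catch up. We work under no unmeasured common effect modifier, with a positive compliance score bounded away from zero and axis-aligned trees in $p$ covariates. The answer is governed by an index $K\in[1,\infty]$ of the compliance score. Every ITT-optimal tree with a budget of at least $48pKL$ leaves has at least the value of the best tree with $L$ leaves, for all covariate distributions and treatment effects. If $L\ge2$ and two covariates do not affect compliance, every budget $M$ with $L\le M<KL$ fails for some distribution. In that setting a finite budget works for all distributions exactly when $K<\infty$, and $K$ is infinite for some ordinary probit models. The factor $p$ cannot be removed in general, but it disappears for cost-complexity penalized trees when compliance depends on a bounded number of covariates. We also give a regret bound for censored data that requires no estimate of the compliance score.

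*Key words and phrases:* Imperfect compliance, instrumental variable, intention-to-treat, optimal treatment regimes, policy trees, survival data.

## 1. Introduction

A trial with imperfect compliance offers two routes to a treatment regime. An intention-to-treat (ITT) analysis learns from the assigned treatment. An instrumental variable (IV) analysis also divides by the compliance score $\delta(x)$, the effect of assignment on uptake (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). If $\delta>0$ and the decision class is unrestricted, the two agree. Cui, Guo, Li, Tanser and Xiang, henceforth CGLTX, extended the IV route to censored outcomes and stressed the role of restricted classes. Their Proposition 1 shows that the IV regime is at least as good as the ITT regime in any common class. An analyst who distrusts the compliance model has another option, which is to keep the ITT objective and enlarge the class. We ask how large the enlargement must be.

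The closest results concern reweighted objectives. Kallus (2021) showed that positive weights do not change the optimal policy in a well-specified class, and suggested more flexible classes as a remedy for misspecification. Amortila et al. (2024) showed that covariate shift amplifies the misspecification error of least squares. Multi-group methods obtain accuracy on many subpopulations by splicing simple rules together (Tosh and Hsu, 2022; Globus-Harris et al., 2022). Błasiok et al. (2024) used a composition argument to show that plain loss minimization is approximately multicalibrated for all but a few model sizes, or under a size penalty. We borrow this splicing idea. These multi-group guarantees carry an additive tolerance, and the output size or the number of exceptional sizes grows as it shrinks. The form of our question, trading information for a larger resource, follows Bulow and Klemperer (1996).

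In this paper we obtain a comparison with no tolerance and no exceptional sizes above a threshold. We also identify the compliance scores for which a threshold exists. To our knowledge, neither result was previously available. Assume that $\delta$ is bounded away from zero, and let $\kappa=\sup\delta/\inf\delta$.

1. We define an index $K\ge\kappa$ by a linear program. An ITT budget of $48pKL$ leaves always matches the best $L$-leaf tree. If $L\ge2$ and two covariates do not affect compliance, the threshold is at least $KL$ (Theorem 1).
2. If $\kappa>2$, $L\ge4$ and compliance depends on $q\le p-2$ covariates, the threshold is at least $(p-q-1)\kappa L/24$ (Theorem 2).
3. For penalized trees with $1/\delta$ additive and monotone, $\kappa L$ leaves suffice. This number is exact under the conditions of the lower bound in item 1 (Theorem 3).

The shape of the compliance score matters, not only its range. Consider three equally likely ordered strata with compliance $0.9,0.3,0.9$, and an independent second covariate that is uniform on levels $i=1,\dots,M$, with $M$ even. Let the treatment effects in the strata be $c(-1)^i(1,-2.5,1)$ with $c>0$, so that the ITT effects are $c(-1)^i(0.9,-0.75,0.9)$. The ITT effects in one leaf sum to at most $1.05c$ in absolute value. Equality holds only if the leaf spans all three strata and an odd number of levels. The ITT-optimal tree with $M$ leaves is therefore $(-1)^i$. Its value is $c/12$ *below* that of treating everyone, however large $M$ is. If the poorly complying stratum is instead at one end, then $K=3$ and sufficiently large budgets never fail.

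Section 2 sets up the problem and defines the index. Section 3 states the comparisons, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Value function and ITT objective

Let $X\in\mathcal X=[-1,1]^p$ be the covariates, $Z\in\{\pm1\}$ the assignment and $A\in\{\pm1\}$ the treatment taken. Let $T\le h$ be the restricted survival time, with potential outcomes $T_a$. We observe $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$, where $C$ is the censoring time. Write

$$\delta(X)=\Pr(A=1|Z=1,X)-\Pr(A=1|Z=-1,X),\qquad \tau(X)=\mathbb E(T_1-T_{-1}|X).$$

**Assumption 1.** Assumptions 2–9 of CGLTX hold. These are latent unconfoundedness, IV relevance, exclusion, IV independence, IV positivity, no unmeasured common effect modifier, independent censoring and censoring positivity.

**Assumption 2.** The score $\delta$ is a Borel function on $\mathcal X$ with $\inf\delta>0$.

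Put $w=1/\delta$, $\overline w=\sup w$ and $\underline w=\inf w$, so that $\kappa=\overline w/\underline w$. Let $\mathcal P(\delta)$ be the set of laws satisfying Assumption 1 with compliance score $\delta$. The covariate distribution and the treatment effect are otherwise unrestricted.

With $S_C$ the conditional survival function of $C$, define

$$\Gamma=\frac{Z\Delta Y}{S_C(Y|X,A,Z)\Pr(Z|X)}.$$

The identification argument of CGLTX gives $\mathbb E(\Gamma|X)=\delta(X)\tau(X)$. Their ITT regime maximizes

$$J(d)=\tfrac12\mathbb E\{\Gamma d(X)\}=\int d\,\mathrm dG,\qquad G(\mathrm dx)=\tfrac12\delta(x)\tau(x)P_X(\mathrm dx).$$

Their IV regime maximizes the value $V(d)=\mathbb E\{T_{d(X)}\}$, which satisfies

$$V(d')-V(d)=\int w\,(d'-d)\,\mathrm dG. \tag{2.1}$$

### 2.2 Trees and the number of leaves needed

A tree has splits of the form $x_j\le c$ or $x_j<c$, and labels $\pm1$ at its leaves. Empty leaves are allowed. Let $|d|$ be the number of leaves of $d$, and let $\mathcal T_L=\{d:|d|\le L\}$. A *box* is a product of intervals in $\mathcal X$, possibly empty. Any box can be cut out by at most $2p$ splits.

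We say that a budget $M$ *suffices for* $L$ if, under every law in $\mathcal P(\delta)$, every maximizer $d'$ of $J$ over $\mathcal T_M$ satisfies

$$V(d')\ge\sup_{d\in\mathcal T_L}V(d).$$

The right side is what an IV analysis achieves with $L$ leaves and perfect knowledge of $\delta$. Let $N(L,\delta)$ be the least integer $N\ge L$ such that every $M\ge N$ suffices for $L$. Set $N(L,\delta)=\infty$ if there is no such integer.

### 2.3 An index of the compliance score

Define $K=K(\delta)$ as the supremum of all $R\ge1$ for which some finitely supported signed measure $\nu$ satisfies

$$\nu(\mathcal X)=R-1,\qquad \nu(B)\le R\ \text{ for every box }B,\qquad \int w\,\mathrm d\nu\le0. \tag{2.2}$$

One may read $\nu$ as the ITT advantage of a large tree over a small one. The middle condition is equivalent to $\nu(B^c)\ge-1$. It says that reverting to the small tree outside a box gains at most one unit. The last condition says that the advantage disappears in true value.

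**Proposition 1.** *Under Assumption 2, $K\ge\kappa$. Moreover, the following hold.*

*(a) If $w(x)=\sum_jw_j(x_j)$ and every sublevel set of each $w_j$ is an interval, then $K=\kappa$. This includes every monotone or unimodal score in one covariate.*

*(b) Suppose that $\delta$ is a continuous function of $x_1$ with finitely many strictly monotone pieces. Let $a$ be the sum of $w$ over its local minimizers, endpoints included, minus the sum of $w$ over its interior local maximizers. Then $K=\overline w/a$ if $a>0$, and $K=\infty$ otherwise.*

*(c) Suppose that $w=w(x_1,x_2)$ is twice continuously differentiable with $\partial_1w,\ \partial_2w,\ \partial_1\partial_2w\ge0$. Then the formula in (b) holds with $a=w(1,-1)+w(-1,1)-w(1,1)$.*

## 3. A Comparison with Intention-to-Treat Analysis over a Larger Class

Assumptions 1–2 are in force throughout this section.

### 3.1 A fixed budget of leaves

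**Theorem 1.** *(i) If $K<\infty$, every budget $M\ge48pKL$ suffices for $L$.*

*(ii) Suppose that $\delta$ depends only on the first $q\le p-2$ covariates and $L\ge2$. For every integer $M$ with $L\le M<KL$, there is a law in $\mathcal P(\delta)$ under which every maximizer of $J$ over $\mathcal T_M$ is strictly worse than some tree in $\mathcal T_L$.*

*Under the conditions of (ii), therefore, $KL\le N(L,\delta)\le\lceil48pKL\rceil$, and $N(L,\delta)<\infty$ if and only if $K<\infty$.*

Part (i) does not require either class to contain, or even approximate, the unrestricted optimal regime. The difficulty in proving it is that the large tree has spent its whole budget. To splice in a competing rule, we must first free leaves while giving up only a proportional share of the ITT advantage.

The next result shows that the dimension factor is real.

**Theorem 2.** *If $\delta$ depends only on the first $q\le p-2$ covariates, $\kappa>2$ and $L\ge4$, then*

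$$N(L,\delta)\ge(p-q-1)\kappa L/24 .$$

*If in addition $K=\kappa$, $p\ge4$ and $q\le p/2$, then $p\kappa L/96\le N(L,\delta)\le\lceil48p\kappa L\rceil$.*

In the second case, which covers the shapes in Proposition 1(a), the order of the threshold is determined jointly in $p$, $\kappa$ and $L$.

### 3.2 Penalized trees

Tree size is often chosen by a cost-complexity penalty (Breiman et al., 1984). For $\lambda>0$, let $d_\lambda$ be any maximizer of $J(d)-\lambda|d|$ over all trees.

**Theorem 3.** *(i) Suppose that $\delta$ depends on only $q\ge1$ covariates and $K<\infty$. If $|d_\lambda|\ge\{1+2q(K-1)\}L$, then $V(d_\lambda)\ge\sup_{\mathcal T_L}V$.*

*(ii) Suppose that $w(x)=\sum_jw_j(x_j)$ with each $w_j$ monotone. Then every tree $d$ satisfies*

$$V(d_\lambda)-V(d)\ge\lambda\,\underline w\,\bigl(|d_\lambda|-\kappa|d|\bigr). \tag{3.1}$$

*The same inequality holds when both trees may split on arbitrary half-spaces, provided that $\delta$ is a monotone function of a linear index.*

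*(iii) Under the conditions of Theorem 1(ii), for every $M$ with $L\le M<KL$ there are a law and a $\lambda>0$ for which every $d_\lambda$ has $M$ leaves and is strictly worse than some tree in $\mathcal T_L$.*

Suppose that $w$ is additive and monotone, $L\ge2$, and two covariates do not affect compliance. Parts (ii) and (iii) then identify the exact threshold for axis-aligned penalized trees as $\lceil\kappa L\rceil$ leaves. Linear rules are two-leaf trees with a half-space split, so (3.1) also applies to the linear class used by CGLTX.

### 3.3 Learning from censored data

Let $\hat\Gamma$ be an estimate of $\Gamma$, or of its doubly robust version in CGLTX, whose nuisance functions are fitted on independent data and treated as fixed. Given $n$ independent observations, let $\hat d$ maximize $\sum_i\hat\Gamma_i\,d(X_i)$ over $\mathcal T_M$.

**Theorem 4.** *Suppose that $|\hat\Gamma|\le H$ and $M\ge48pKL$. Put $\beta=\mathbb E|\mathbb E(\hat\Gamma|X)-\delta(X)\tau(X)|$. Then*

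$$\sup_{d\in\mathcal T_L}V(d)-\mathbb EV(\hat d)\le\overline w\left[\beta+H\sqrt{\frac{2M\log\{8p(n+1)\}}{n}}\right].$$

Here $\beta=0$ when $S_C$ and $\Pr(Z|X)$ are known. The compliance score is never estimated, and choosing $M$ requires only an upper bound on $K$. The treatment taken enters only through the adjustment for censoring.

## 4. Examples

The following are exact calculations rather than simulations.

**One covariate.** Cases 1 and 2 of CGLTX have $\delta(x)=\Phi(0.5x_1)$, so $K=\kappa\approx2.24$. Allow half-space splits. By (3.1), any penalized ITT tree with at least five leaves is at least as good as the best linear rule, whatever the treatment effect.

**A dip in compliance.** Suppose that $\delta$ is continuous in $x_1$, falls strictly from $\delta_0$ to $\delta_0/\kappa$, and then rises strictly back to $\delta_0$. Proposition 1(b) gives $K=\kappa/(2-\kappa)$ for $\kappa<2$, and $K=\infty$ for $\kappa\ge2$. A hump with the same range has $K=\kappa$.

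**A probit index.** Let $\delta(x)=\Phi\{\gamma(x_1+x_2)\}$ with $\gamma\ge0$. The function $1/\Phi$ is convex because $\Phi$ is log-concave. Proposition 1(c) therefore applies after reflecting both coordinates, and gives

$$K=\begin{cases}\{4\Phi(-2\gamma)-1\}^{-1},&\Phi(-2\gamma)>1/4,\\ \infty,&\text{otherwise.}\end{cases}$$

The transition occurs at $\gamma\approx0.337$. For $p\ge4$ and $L\ge2$, no budget $M\ge L$ suffices under $\Phi(0.35x_1+0.35x_2)$, although this score is smooth, monotone and above $0.24$ everywhere.

## 5. Discussion

The advantage of the IV regime over the ITT regime can be priced in leaves. When $K$ is finite, the price is at most a constant factor that does not depend on the treatment effect. When $K$ is infinite and two covariates do not affect compliance, no uniform price exists for $L\ge2$. The obstruction is related to the replication problem for decision trees (Pagallo and Haussler, 1990): correcting a small region can require copying a large subtree. The upper bounds use only (2.1), so they also apply to retargeted policy learning and to classification under covariate shift with density ratio $w$.

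The results have several limits. The constant 48 is not optimized, and the dependence on $p$ is settled only in the second case of Theorem 2. The lower bounds use discrete covariate distributions that depend on $M$. They concern maximizers of the ITT objective, not every procedure that ignores compliance. Greedy algorithms and depth constraints are not covered. Finally, Assumption 2 excludes scores that change sign, for which even the unrestricted ITT regime can be wrong.

## Supplementary Material

We write $[x]$ for the unit point mass at $x$.

### S1. Properties of the index

**Lemma 1.** *(a) Suppose that $K<\infty$ and $\epsilon\ge0$. If a finite signed measure $\nu$ satisfies $\nu(B^c)\ge-\epsilon$ for all boxes and $\nu(\mathcal X)\ge(K-1)\epsilon$, then $\int w\,\mathrm d\nu\ge0$.*

*(b) If $1\le R<K$, then (2.2) has a solution with $\int w\,\mathrm d\nu<0$.*

*(c) If $\overline w-w(x)=\int\mathbb 1_B(x)\,\mu(\mathrm dB)$ for a nonnegative measure $\mu$ on boxes with total mass $\overline w-a$, where $a>0$, then $K\le\overline w/a$.*

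*Proof.* (a) Suppose that the integral is negative. Add a small positive point mass to $\nu$ and increase $\epsilon$ slightly. We may then assume

$$\epsilon>0,\qquad \inf_B\nu(B^c)>-\epsilon,\qquad \nu(\mathcal X)>(K-1)\epsilon,\qquad \int w\,\mathrm d\nu<0 .$$

Replace the positive and negative parts of $\nu$ by scaled empirical measures of large samples drawn from them. The strict inequalities persist, by the Glivenko–Cantelli theorem for boxes and the law of large numbers. Dividing by $\epsilon$ gives a solution of (2.2) with $R>K$, a contradiction.

(b) Take a solution $\nu_0$ with $R_0>R$ and put $\theta=R/R_0$. Then $\theta\nu_0-(1-\theta)[x]$ works for any $x$.

(c) Any solution of (2.2) satisfies

$$\overline w(R-1)\le\int(\overline w-w)\,\mathrm d\nu=\int\nu(B)\,\mu(\mathrm dB)\le R(\overline w-a).$$

Hence $Ra\le\overline w$. ∎

*Proof of Proposition 1.* If $R=w(x')/w(x)\ge1$, then $R[x]-[x']$ solves (2.2). Thus $K\ge\kappa$.

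(a) We have

$$\overline w-w(x)=\sum_j\int_{\inf w_j}^{\sup w_j}\mathbb 1\{w_j(x_j)\le t\}\,\mathrm dt.$$

This is a mixture of boxes with mass $\overline w-\underline w$, so Lemma 1(c) gives $K\le\kappa$.

(b) We have $\overline w-w(x)=\int_0^{\overline w}\mathbb 1\{w(x)\le t\}\,\mathrm dt$. The set $\{w\le t\}$ is a union of disjoint intervals. Their number is the number of local minima of height at most $t$, minus the number of interior local maxima of height at most $t$. Integrating this number over $t$ gives mass $\overline w-a$, and Lemma 1(c) gives the upper bound.

For the lower bound, let $\sigma$ put mass $+1$ at each local minimizer and $-1$ at each interior local maximizer. The signs alternate, so

$$\sigma(\mathcal X)=1,\qquad \sigma(B)\le1\ \text{ for all boxes},\qquad \int w\,\mathrm d\sigma=a. \tag{S.1}$$

If $x^*$ maximizes $w$, then $R\sigma-[x^*]$ solves (2.2) whenever $R\ge1$ and $Ra\le\overline w$.

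(c) With all integrals over $[-1,1]$,

$$\begin{aligned}\overline w-w(x)={}&\int\mathbb 1(x_1<s)\,\partial_1w(s,-1)\,\mathrm ds+\int\mathbb 1(x_2<t)\,\partial_2w(-1,t)\,\mathrm dt\\&+\iint\{\mathbb 1(x_1<s)+\mathbb 1(x_1\ge s,\,x_2<t)\}\,\partial_1\partial_2w(s,t)\,\mathrm ds\,\mathrm dt.\end{aligned}$$

The total mass is $2w(1,1)-w(1,-1)-w(-1,1)=\overline w-a$, which gives the upper bound. The measure $\sigma=[(1,-1)]+[(-1,1)]-[(1,1)]$ satisfies (S.1), and the lower bound follows as in (b). ∎

### S2. Upper bounds

**Lemma 2.** *Let $G$ be any finite signed measure, and let $d'$ maximize $\int d\,\mathrm dG$ over $\mathcal T_M$. Let $d\in\mathcal T_L$ and $\nu=(d'-d)G$, and suppose that $t=48pL/M\le1$. Then $(1-t)\nu(B)\le\nu(\mathcal X)$ for every box $B$.*

*Proof.* Put $b=2pL$, so that $t=24b/M$. Pad $d'$ with redundant splits so that it has exactly $M$ leaves.

*Step 1: partition the leaves into blocks.* We use a standard form of tree clustering (cf. Frederickson, 1985). Call a node *heavy* if more than $6b$ leaves lie below it, and *light* otherwise. The root is heavy. Let $k$ be the number of heavy nodes with two light children. Their subtrees are disjoint, and each has more than $6b$ and at most $12b$ leaves. Thus $k<M/(6b)$. Make each of these subtrees a block.

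Exactly $k-1$ nodes have two heavy children. The nodes with exactly one heavy child therefore form at most $2k-1$ maximal paths. Walk down each path, collecting the leaves below the light children. Close a block as soon as it holds more than $6b$ leaves, and close any remainder at the end of the path.

Every leaf now lies in one block, and each block has at most $12b$ leaves. Fewer than $M/(6b)$ blocks have more than $6b$ leaves, and there are fewer than $M/(3b)$ remainders. The number $m$ of blocks thus satisfies $m<M/(2b)$.

The region $C_i$ covered by block $i$ is either the cell of a node, or such a cell minus the cell of a descendant. In the first case we can replace the block by a copy of $d$. In the second case we can replace it by at most $2p$ splits that cut out the descendant's cell, with a copy of $d$ on each discarded side. Either replacement uses at most $b$ leaves and changes the rule to $d$ exactly on $C_i$. Different blocks can be replaced simultaneously.

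*Step 2: choose the blocks to replace.* Let $c_i$ be the number of leaves in block $i$ minus $b$, and let $a_i=\nu(B\cap C_i)$. Then

$$|c_i|\le11b,\qquad \sum_ic_i=M-mb\ge M/2,\qquad \sum_ia_i=\nu(B).$$

Minimize $\sum_ia_i\xi_i$ over $\xi\in[0,1]^m$ subject to $\sum_ic_i\xi_i=t\sum_ic_i$. The point $(t,\dots,t)$ is feasible, so the minimum is at most $t\nu(B)$. A minimizing vertex has at most one fractional coordinate. Round that coordinate in a direction that does not increase the objective. This gives a set $I$ of blocks with

$$\sum_{i\in I}a_i\le t\nu(B),\qquad \sum_{i\in I}c_i\ge tM/2-11b=b.$$

*Step 3: splice.* Replacing the blocks in $I$ leaves at most $M-b$ leaves. Above the root, add at most $2p$ splits that cut out $B$, with a copy of $d$ on each discarded side. The resulting tree lies in $\mathcal T_M$. It equals $d'$ on $B\setminus\bigcup_{i\in I}C_i$ and equals $d$ elsewhere. Optimality of $d'$ gives

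$$\nu(\mathcal X)\ge\nu(B)-\sum_{i\in I}a_i\ge(1-t)\nu(B).\qquad∎$$

*Proof of Theorem 1(i).* In the setting of Lemma 2, we show that $M\ge48pKL$ implies

$$\int w\,(d'-d)\,\mathrm dG\ge0. \tag{S.2}$$

Since $d\in\mathcal T_M$, we have $\nu(\mathcal X)\ge0$. If $K=1$, then $w$ is constant and (S.2) follows. Otherwise $t\le1/K<1$. Lemma 2 gives $\nu(B^c)\ge-\epsilon$ for all boxes, where $\epsilon=t\nu(\mathcal X)/(1-t)$. Also $(K-1)\epsilon\le\nu(\mathcal X)$, because $Kt\le1$. Lemma 1(a) gives (S.2), and (2.1) completes the proof. ∎

*Proof of Theorem 3(i)–(ii).* Fix a tree $d$ and put $\nu=(d_\lambda-d)G$. Comparing $d_\lambda$ with $d$ gives

$$\nu(\mathcal X)\ge\lambda(|d_\lambda|-|d|).$$

Suppose that a set $B$ can be cut out by $f$ splits. The rule equal to $d_\lambda$ on $B$ and to $d$ elsewhere is a tree with at most $|d_\lambda|+f|d|$ leaves. Hence

$$\nu(B^c)\ge-\lambda f|d|.$$

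For (i), let $|d|\le L$. Push $\nu$ forward by the map that sets the other $p-q$ coordinates to zero. This preserves $\int w\,\mathrm d\nu$, and the preimage of any box needs at most $2q$ splits. Apply Lemma 1(a) with $\epsilon=2q\lambda L$.

For (ii), the layer-cake formula writes $w-\underline w$ as a nonnegative mixture of indicators of half-spaces, with total mass $\overline w-\underline w$. In either case of the theorem, each half-space is one side of a permitted split, so it has $\nu$-measure at least $-\lambda|d|$. Therefore

$$\int w\,\mathrm d\nu\ge\lambda\underline w(|d_\lambda|-|d|)-\lambda(\overline w-\underline w)|d|,$$

which is (3.1). ∎

*Proof of Theorem 4.* Fix $d\in\mathcal T_L$. Applying (S.2) to $G=\sum_i\hat\Gamma_i[X_i]$ gives $P_n\{w\hat\Gamma(\hat d-d)\}\ge0$. Consequently,

$$V(d)-V(\hat d)\le\overline w\beta+\tfrac12(P-P_n)(w\hat\Gamma d)+\tfrac12\sup_{d''\in\mathcal T_M}(P_n-P)(w\hat\Gamma d'').$$

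The middle term has mean zero. Counting shapes, splits and labels shows that $\mathcal T_M$ induces at most $\Pi=4^M\{p(n+1)\}^M2^M$ labelings of $n$ points. By symmetrization and the maximal inequality for finitely many Rademacher sums, the last term has mean at most $\overline wH(2\log\Pi/n)^{1/2}$. ∎

### S3. Lower bounds

Both constructions use the following device. Fix a finite set $F\subset\mathcal X$, a reference rule $d_0$ and rewards $\rho:F\to\mathbb R$. Let $X$ be uniform on $F$ and let $Z$ be a fair coin. Set $A=1$ exactly when $Z=1$ and an independent coin with success probability $\delta(X)$ succeeds. Take $C>h$ and

$$T_a=h/2-\epsilon\,a\,d_0(X)\rho(X)w(X),$$

with $\epsilon>0$ small. This law belongs to $\mathcal P(\delta)$. Up to a common positive factor,

$$J(d)-J(d_0)=\sum_{x:\,d(x)\ne d_0(x)}\rho(x),\qquad V(d)-V(d_0)=\sum_{x:\,d(x)\ne d_0(x)}w(x)\rho(x).$$

We call the first sum the *gain* of $d$. Some points of $F$ are *anchors*. Their rewards are so negative that every optimal tree below agrees with $d_0$ on them, so we consider only such trees. The other points are *free*.

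Write $v$ for the first $q$ covariates. The remaining covariates do not affect $w$, so we rescale them to take integer values.

*Proof of Theorems 1(ii) and 3(iii).* Put $R=M/L\in[1,K)$. Take $\nu$ from Lemma 1(b) and project it onto the first $q$ coordinates. This preserves (2.2) and the strict inequality. Let $F_0$ be its support, and take

$$F=F_0\times\{1,\dots,M\}\times\{1,\dots,L\},$$

with any further coordinates held fixed. Call $i$ the row and $j$ the column of a point $(v,i,j)$. Define

$$d_0=(-1)^j\in\mathcal T_L,\qquad d_1=(-1)^i\in\mathcal T_M.$$

The anchors are the points with $i\equiv j\pmod2$. Let $n_i\ge1$ be the number of columns with $j\not\equiv i$. Each free point $(v,i,j)$ has reward $\nu(\{v\})/(Rn_i)$. The gain of $d_1$ is $M(R-1)/R=M-L$. We claim that every tree that respects the anchors satisfies

$$\operatorname{gain}(d)-|d|\le-L. \tag{S.3}$$

Leaves that miss $F$ only lower the left side. Every other leaf meets $F$ in a product $B\times I\times I'$, where $I$ and $I'$ are sets of consecutive integers. If both had at least two elements, the leaf would contain anchors of both signs. So there are two kinds of leaves.

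- A *column leaf* has $|I|\ge2$ and a single column. It contains an anchor, so it agrees with $d_0$ and gains nothing. Charge $1/M$ of its unit cost to each row that it meets.
- A *row leaf* has $I=\{i\}$. If its label is $(-1)^i$, let $f$ be the fraction of the row's $n_i$ free columns that lie in $I'$. Otherwise let $f=0$. Its gain minus its cost is $f\nu(B)/R-1\le f-1\le0$. Assign this amount to row $i$.

It suffices to show that each row has balance at most $-1/R=-L/M$. There are three cases.

1. Some $v\in F_0$ belongs to the set $B$ of no row leaf in row $i$. The $L$ points $(v,i,j)$ then lie in $L$ distinct column leaves, and the balance is at most $-L/M$.
2. Two row leaves in row $i$ share some $v$. Their column sets are disjoint, so their fractions sum to at most one. The balance is at most $-1$.
3. The sets $B$ of the row leaves partition $F_0$. Their $\nu$-measures sum to $R-1\ge0$, so one of them has $\nu(B)\le R-1$. That leaf contributes at most $-1/R$.

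This proves (S.3), and $d_1$ attains equality. Thus $d_1$ maximizes the gain over $\mathcal T_M$, and it maximizes gain minus leaves over all trees.

Now add a small $\eta>0$ to every free reward. The rule $d_1$ differs from $d_0$ at every free point, so every maximizer in either problem now equals $d_1$ on $F$. By (S.3), a penalized maximizer has exactly $M$ leaves. Finally, $V(d_1)-V(d_0)$ is a positive multiple of

$$L\int w\,\mathrm d\nu+O(\eta),$$

which is negative for small $\eta$. ∎

*Proof of Theorem 2.* Put $s=p-q-1$ and $u=\lceil\kappa/2\rceil-1$. Let $\ell$ be the largest even integer not exceeding $L/4+1$. Then

$$\kappa/4\le u<\kappa/2,\qquad L/6\le\ell,\qquad \ell-1\le L/4 .$$

Choose $v_1,v_2$ and $R$ with $2u<R<w(v_2)/w(v_1)$. Points have coordinates $(v,j,y)$, where $v\in\{v_1,v_2\}$, $j\in\{1,\dots,L\}$ and $y\in\mathbb Z^s$. Let $d_0=(-1)^j$.

For $a=1,\dots,u$, define the *center* $o_a=a(\ell+1)(1,\dots,1)$. For $k=1,\dots,s$, the *arm* $(a,k)$ consists of the points $o_a+ie_k$ with $1\le i\le\ell$, where $e_k$ is the $k$th unit vector. The anchors are the points $(v,j,o_a+ie_k)$ with $i\equiv j\pmod 2$. The free points are $(v,j,o_a)$ with $j$ odd. Their reward is $R$ at $v_1$ and $-1$ at $v_2$. Each center has $n_0=\lceil L/2\rceil$ odd columns.

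Construct $d_1$ by nested loops over $a=u,\dots,1$, then $k=1,\dots,s$, then $i=\ell,\dots,1$. At each step, split off the leaf $\{y_k>a(\ell+1)+i-1/2\}$ and label it $(-1)^i$. Label the final leaf $+1$. Each split removes one position of one arm. When $a<u$, the first split for $a$ also removes the center $o_{a+1}$, with label $(-1)^\ell=+1$. Hence $d_1$ respects the anchors and labels every free point $+1$. It has $M=us\ell+1$ leaves and gain $(R-1)un_0$.

*Claim.* A tree in $(j,y)$ that respects the anchors, and labels at least $\ell$ free points $+1$ at every center, has at least $us\ell$ splits.

Assign a split to the arm $(a,k)$ in either of two cases:

- It is a split on $y_k$ whose threshold separates two of the values $a(\ell+1),\dots,a(\ell+1)+\ell$.
- It is a split on $j$, and the $y$-projection of its cell contains a point of the arm but not $o_a$.

A box containing points of two distinct arms $(a,k)$ and $(a',k')$ with $a\le a'$ must contain $o_{a'}$. So no split is assigned twice. We show that every arm receives at least $\ell$ splits.

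This is clear if each of the $\ell$ consecutive pairs $a(\ell+1)+i$, $a(\ell+1)+i+1$ is separated by some split on $y_k$. Suppose instead that the pair with index $i$ is not. Then $i\ge1$, because a free point $(j,o_a)$ labeled $+1$ must be separated from the anchor $(j,o_a+e_k)$. Put $y^*=o_a+ie_k$. For each $j$, the points $(j,y^*)$ and $(j,y^*+e_k)$ share a leaf, and one of them is an anchor. Thus $(j,y^*)$ has label $(-1)^j$, and these points lie in distinct leaves as $j$ varies.

Take $\ell$ odd columns $j$ for which $(j,o_a)$ is labeled $+1$. For each, the points $(j,o_a)$ and $(j,y^*)$ are separated at a split on $y_k$, which is assigned to the arm. Group the columns by this split.

In a group of size $g$, the points $(j,y^*)$ pass to one child, whose cell excludes $o_a$. They end in distinct leaves, so that child's subtree contains at least $g-1$ splits on $j$ that are assigned to the arm. These subtrees are disjoint for different groups, because each separating split has $o_a$ in its cell while the subtrees exclude it. Each group thus accounts for at least $g$ splits, and the claim follows.

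Now take any $d\in\mathcal T_M$ that respects the anchors. If no split of $d$ separates $v_1$ from $v_2$, its gain is at most $(R-1)un_0$, with equality only when $d=d_1$ on $F$.

Otherwise its restriction to $v=v_1$ has at most $us\ell-1$ splits. By the claim, at some center it labels at most $\ell-1\le n_0/2$ free points $+1$. Its gain is then at most

$$R(u-\tfrac12)n_0<(R-1)un_0,$$

since $R>2u$. Every maximizer over $\mathcal T_M$ therefore equals $d_1$ on $F$.

But $V(d_1)-V(d_0)$ is a positive multiple of $Rw(v_1)-w(v_2)<0$. So $M$ does not suffice for $L$, and

$$N(L,\delta)>M>s\kappa L/24 .$$

The last assertion of the theorem follows from $s\ge p/4$ and Theorem 1(i). ∎
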